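# A lower bound on the observation needed for population-level reinforcement learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the population-level reinforcement learning model of Leslie and Collins, every reward is seen by everybody. We keep their two timescales, with Boltzmann choice, but divide the population into groups of $k$ individuals who see only their own group's rewards. For every $k$, each of their four convergent classes (zero-sum, interior ESS, partnership, supermodular) contains a game with a unique Nash distribution in which the population almost surely fails to converge. This holds for all admissible learning rates, provided choices are subject to common shocks with a density, which may be arbitrarily small and vanish arbitrarily fast. For negative semidefinite games with $m\ge3$ actions, payoffs in $[-1,1]$ and temperature $\tau\le1/(20\log m)$, the critical group size has order $m/\tau^2$. Below a constant multiple of this, convergence fails in some game. From $m/\tau^2$ upwards, the Nash distribution is locally attracting in every such game.

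*Key words:* population games, reinforcement learning, local observation, two timescales, non-convergence

## 1 Introduction

Leslie and Collins (2002) show that a population can reach equilibrium without knowing the game. Action values are estimated from rewards, and individuals occasionally switch to an action that looks good. If estimation is much faster than switching, the population follows the smooth best response dynamics. Their model makes every reward public, and we ask how far this assumption can be weakened.

Suppose that rewards are shared only within groups of size $k$. A group learns nothing about an action that none of its members is using. The wait until somebody tries it again depends on the switching rate, so faster estimation does not shorten it. The estimates of rare actions are therefore older than those of common actions, and a rise in all payoffs can be mistaken for an advantage of the common ones.

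We compute this lag exactly near a Nash distribution, and obtain a criterion for almost sure non-convergence under vanishing common shocks. The criterion shows that no group size preserves the convergence theorem in any of its four classes of games. It also gives a lower bound on the group size for negative semidefinite games at low temperature, which we match up to a constant factor by a local convergence theorem.

### 1.1 Framework

A single population plays a game with $m\times m$ payoff matrix $A$. Each individual uses a pure action, and the population state $\pi$ lists the proportions using each action. Choice follows the Boltzmann rule $\beta(Q)(a)\propto e^{Q(a)/\tau}$. A *Nash distribution* is a state $p$ with $p=\beta(Ap)$.

In the public model there is one vector $Q_n$ of values. At step $n$ a random pair plays, and the values of their actions move towards their rewards at rate $\lambda_n$. A fraction $\mu_n$ of the population is restless and chooses again from $\beta(Q_n)$. Throughout, $\lambda_n,\mu_n\in(0,1)$ are deterministic and satisfy

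$$\sum\lambda_n=\sum\mu_n=\infty,\qquad \sum(\lambda_n^2+\mu_n^2)<\infty,\qquad \mu_n/\lambda_n\to0. \tag{1}$$

**Theorem 1 (Leslie and Collins)** *In the public model, $\pi_n$ converges almost surely to the set of Nash distributions if the game is zero-sum ($A^T=-A$), has an interior ESS, is a partnership game ($A^T=A$) with isolated Nash distributions, or is supermodular with a unique Nash distribution.*

Write $\mathbf 1$ for the vector of ones and $\mathbb R^m_0=\{x:\mathbf 1\cdot x=0\}$. A game is *negative semidefinite* if $x^TAx\le0$ on $\mathbb R^m_0$. This includes the first two classes. Such a game has a unique Nash distribution, which is globally asymptotically stable under the smooth best response dynamics $\dot\pi=\beta(A\pi)-\pi$ (Hofbauer, 2000; Hofbauer and Sandholm, 2002).

### 1.2 Related work

Two earlier lines of work suggest that public observation should be dispensable. Fudenberg and Takahashi (2011) study stochastic fictitious play when agents see only their own matches, and give conditions under which the long-run behaviour is the same as with common beliefs. Their agents know the payoff matrix, so they can evaluate unused actions. Leslie and Collins (2003) prove convergence of a two-timescales algorithm whose players see only their own rewards, and Chen et al. (2024) give finite-sample bounds for it in zero-sum games. Those players draw a fresh action at every step, so every action is sampled on the fast timescale. Neither feature is available to a reinforcement learner who holds a pure action between revisions.

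The effects of uneven sampling are themselves well known. Denrell and March (2001) describe how poor estimates persist for avoided actions. Cominetti et al. (2010) analyse dynamics in which each value is updated in proportion to its use, and Leslie and Collins (2005) reweight the updates to remove this dependence. Wunder et al. (2010) and Banchio and Mantegazza (2022) find oscillations of Q-learners without timescale separation. Park and Leonard (2023) consider oscillations caused by an imposed payoff delay. Here the delay arises within the model and survives condition (1). We know of no earlier bound on the group size needed to overcome it.

Our criterion is in the spirit of Pemantle (1990) and Benaïm and Hirsch (1999). Since our state is a distribution of value vectors, we give a direct proof.

## 2 A two-timescales algorithm with local observation

The population is a continuum of groups, each with $k$ members. A typical group has a list of actions $c_n\in\{1,\dots,m\}^k$ and a value vector $Q_n$. The state $\pi_n$ is the law of the action of a random member of a typical group. Step $n$ has two parts.

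1. A uniformly chosen member, with action $a_n$, meets an opponent whose action $o_n$ is drawn independently from $\pi_n$. The group sees its own member's reward and sets
$$Q_{n+1}=Q_n+\lambda_ne_{a_n}\{A_{a_no_n}-Q_n(a_n)\}.$$
2. Each member is independently restless with probability $\mu_n$. Restless members draw new actions independently from $\beta(Q_n+\zeta_n)$.

Here $\zeta_n\in\mathbb R^m$ is a shock common to all groups. With $|\cdot|$ the maximum norm, we assume $|\zeta_n|\le\varepsilon_n\le1$ for a deterministic sequence $\varepsilon_n\to0$. The initial law of $(c_0,Q_0)$ is arbitrary, subject to $|Q_0|\le\max|A_{ab}|$. This bound then holds at all steps.

The symbols $\mathbb E$ and $\mathbb P$ refer to a typical group, with the shocks held fixed. Thus

$$\pi_{n+1}=\pi_n+\mu_n\{\mathbb E\beta(Q_n+\zeta_n)-\pi_n\}. \tag{2}$$

The public model has aggregate randomness, because everybody sees the same match. A continuum of groups averages this away, and a deterministic trajectory could approach an unstable state by coincidence. Our non-convergence results therefore assume:

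**(S)** The $\zeta_n$ are independent, and each has a density.

The bounds $\varepsilon_n$ may decrease as fast as one likes. Such shocks do not affect Theorem 1, since they add only a vanishing term to the drift.

Fix a Nash distribution $p$, and put $\Pi=\operatorname{diag}(p)$ and $B=D\beta(Ap)=(\Pi-pp^T)/\tau$. Define

$$x_n=\pi_n-p,\qquad q_n=Q_n-Ap,\qquad t_n=\sum_{j<n}\mu_j,$$
$$\kappa_i=\sup_{j\ge i}\Big(\varepsilon_j+\frac{\mu_j}{\lambda_j}\Big)+\Big(\sum_{j\ge i}\lambda_j^2\Big)^{1/2}.$$

We call $t_n$ *slow time*. Note that $\kappa_i\to0$. Let $V_n$ be the total variation distance between the law of $c_n$ and $p^{\otimes k}$, and let $D_n=V_n+\mathbb E|q_n|$, so that $|x_n|\le D_n$. Constants $C$ depend only on $A,\tau,k,p$.

For an action $b$ set

$$W^b_{in}=\prod_{j=i}^{n-1}(1-\lambda_j1_{\{a_j=b\}}),\qquad w^b_{jn}=\lambda_j1_{\{a_j=b\}}W^b_{j+1,n}.$$

Then $W^b_{in}+\sum_{j=i}^{n-1}w^b_{jn}=1$, and

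$$q_n(b)=W^b_{in}q_i(b)+\sum_{j=i}^{n-1}w^b_{jn}(Ax_j)_b+Y^b_{in},\qquad \mathbb E\sup_{n,b}|Y^b_{in}|\le C\kappa_i. \tag{3}$$

To see the bound, start a martingale at step $i$ with increments $\lambda_j1_{\{a_j=b\}}\{A_{bo_j}-(A\pi_j)_b\}$. Summation by parts bounds $|Y^b_{in}|$ by twice its maximal absolute value, and Doob's inequality applies.

Each member plays with probability $1/k$ at each step. Hence, if $j\ge i$ and $t_n-t_j\ge\rho$,

$$\mathbb E\big[W^b_{jn};\ \text{one member holds $b$ at all steps }j,\dots,n-1\big]\le ke^{-\rho/(k\kappa_i)}. \tag{4}$$

**Lemma 2** *The following hold for every sequence of shocks.*

1. *If $\ell=\limsup|Ax_n|$, then $\mathbb E(|q_n|-\ell)^+\to0$.*
2. *If $t_n-t_i\ge\sqrt{\kappa_i}$, then $\mathbb E[\,|q_n(b)-(Ax_n)_b|;\ b\in c_n]\le C\sqrt{\kappa_i}$.*
3. *$V_n\le ke^{-(t_n-t_i)}V_i+C\max_{i\le j<n}\mathbb E|q_j|+C\kappa_i$ for $n>i$.*

*In particular, $\limsup D_n\le C\limsup|x_n|$.*

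**Proof** (1) Cut slow time into blocks of length about 2. Choice probabilities are bounded below. So in each late block, with conditional probability bounded below, the first member holds $b$ throughout the second half and $W^b$ is at least halved there. Therefore $W^b_{in}\to0$ with probability one as $n\to\infty$. Apply (3) and let $i\to\infty$.

(2) We may assume $\kappa_i\le1$. Let $j$ be the last step with $t_n-t_j\ge\sqrt{\kappa_i}$. Between $j$ and $n$, the state $\pi$ moves by at most $C\sqrt{\kappa_i}$, and somebody in the group is restless with probability at most $C\sqrt{\kappa_i}$. If nobody is, apply (3) from step $j$ together with (4).

(3) Couple $c_n$ with a list of law $p^{\otimes k}$ whose members are restless at the same steps and draw from $p$. Each member's probability $u_j$ of disagreement satisfies $u_i\le V_i$ and $u_{j+1}\le(1-\mu_j)u_j+C\mu_j(\mathbb E|q_j|+\varepsilon_j)$. ∎

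So the values of actions in use are accurate. To find the age of the other values, consider a *reference group*, whose list starts with law $p^{\otimes k}$ and whose restless members draw from $p$. Write $\mathbb E^\circ$ for its expectation. Define $\alpha_b=1-(1-p_b)^k$ and the probability measure

$$\nu_b(du)=\alpha_b\,\delta_0(du)+(1-\alpha_b)\,kp_be^{-kp_bu}\,du,\qquad u\ge0.$$

**Lemma 3** *If $\kappa_i\to0$ and $t_n-t_i\to T\in(0,\infty)$, the measures $\sum_{j=i}^{n-1}\mathbb E^\circ[w^b_{jn}]\,\delta_{t_n-t_j}$ converge weakly to the restriction of $\nu_b$ to $[0,T]$.*

**Proof** Let $J$ be the last step in $[i,n]$ at which $b$ is present. If there is none, all the weights vanish. Action $b$ is absent at all steps $j,\dots,n$ with probability

$$(1-\alpha_b)\prod_{l=j}^{n-1}(1-\mu_lp_b)^k=(1-\alpha_b)e^{-kp_b(t_n-t_j)}+o(1).$$

So the law of $t_n-t_J$ has the stated limit.

Outside an event of probability $O(\rho)+o(1)$, revisions are separated from each other and from both ends of the interval by slow time $2\rho$. One member then held $b$ for slow time at least $\rho$ before $J$. For the reference group, (4) holds conditionally on the lists. The weights within slow time $\rho+o(1)$ of $J$ therefore sum to $1-o(1)$ in mean. Let $\rho\to0$. ∎

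This suggests the linearisation

$$\dot x=By-x,\qquad y_b(t)=\int(Ax(t-u))_b\,\nu_b(du). \tag{5}$$

Equation (5) is a linear ODE in $(x,z)\in\mathbb R^m_0\times\mathbb R^m$, where $y_b=\alpha_b(Ax)_b+(1-\alpha_b)z_b$ and $\dot z_b=kp_b\{(Ax)_b-z_b\}$. Its characteristic function is

$$\chi(s)=\det(I-BH(s)A),\qquad H=\operatorname{diag}(h_b),\qquad h_b(s)=\frac{\alpha_bs+kp_b}{(1+s)(s+kp_b)}. \tag{6}$$

Because the shocks may be tiny, we need (5) to describe the *difference* of two runs, with an error that is small relative to that difference.

**Lemma 4** *Two groups start at step $i$ from the same law and receive the same shocks. They face prescribed opponent distributions $\sigma_j,\sigma'_j\ge p/2$ for $i\le j<n$. Put $\bar d=\max_j|\sigma'_j-\sigma_j|$ and $\Delta=\mathbb E\beta(Q'_n+\zeta_n)-\mathbb E\beta(Q_n+\zeta_n)$.*

1. *$|\Delta|\le C(1+t_n-t_i)\bar d$.*
2. *Suppose $t_n-t_i\le T$, and that $D_i$, $\kappa_i$, $|\sigma_j-p|$ and $|\sigma'_j-p|$ are all at most $\eta$. Then $|\Delta-B\bar y|\le C_T\eta\bar d$, where*
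$$\bar y_b=\sum_j\mathbb E^\circ[w^b_{jn}]\,(A(\sigma'_j-\sigma_j))_b.$$

**Proof** (1) Couple $o'_j$ maximally to $o_j$ using fresh randomness. Given the whole history of the first group, $o'_j\ne o_j$ has probability at most $C\bar d$, because $\sigma_j\ge p/2$. Let $\tilde Q_j$ be the values computed from the first group's actions and the opponents $o'$. The weights sum to at most one, so $\mathbb E|\tilde Q_j-Q_j|\le C\bar d$.

Give both groups the same playing and restless members, and couple their choices maximally. Until the first disagreement, $Q'_j=\tilde Q_j$. A disagreement therefore has probability at most $C\sum_j\mu_j\bar d$, which proves (1).

(2) Keep the initial law, but change measure so that restless members draw from $p$. Let $\mathcal H$ record the initial state, who plays, who is restless and what they choose. Under the new measure, $\mathcal H$ is independent of the opponents. Suppose there are $r$ revisions, at steps $j_1,\dots,j_r$, with choices $b_1,\dots,b_r$. Then $\mathbb E\beta(Q_n+\zeta_n)-p$ is the new expectation of

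$$\Phi=\{\beta(Q_n+\zeta_n)-p\}\prod_{l=1}^r\frac{\beta(Q_{j_l}+\zeta_{j_l})(b_l)}{p_{b_l}}.$$

Regard $\Phi$ as a function of $u=(q_{j_1}+\zeta_{j_1},\dots,q_{j_r}+\zeta_{j_r},q_n+\zeta_n)$. Its derivative at $0$ applies $B$ to the last block, and its second derivative is bounded by $C^{r+1}$. Using the same $\mathcal H$ for both groups,

$$\Phi(u')-\Phi(u)=B(Q'_n-Q_n)+O\big(C^{r+1}|u'-u|(|u|+|u'|)\big).$$

Couple the opponents maximally and independently over steps. Then $|u'-u|\le\sum_j\theta_j1_{\{o_j\ne o'_j\}}$, where the $\theta_j$ are determined by $\mathcal H$ and sum to at most $C(r+1)$. By (3), applied given $\mathcal H$, the conditional mean of $|u|+|u'|$ is at most $C(|q_i|+\eta)$. Conditioning also on $o_j\ne o'_j$ alters only one pair of opponents, so it changes this mean by at most $C\lambda_j\le C\eta$.

The remainder thus has conditional mean at most $C^{r+1}\bar d(|q_i|+\eta)$, after increasing $C$. The number $r$ is independent of $q_i$, and $C^r$ has mean at most $e^{CkT}$. So the mean remainder is at most $C_T\eta\bar d$. Finally, the mean of $Q'_n-Q_n$ differs from $\bar y$ by at most $CV_i\bar d$. ∎

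**Theorem 5** *Assume (1) and (S), and suppose that $\chi$ has a zero with positive real part. There is $\delta>0$, depending only on $A,\tau,k,p$, such that from every initial state*

$$\limsup_{n\to\infty}|\pi_n-p|\ge\delta\quad\text{almost surely}.$$

*If $p$ is the only Nash distribution, then almost surely $\pi_n$ does not converge.*

**Proof** Let $s_0$ be the zero. Choose $\omega\in(0,\operatorname{Re}s_0)$ that is not the real part of any eigenvalue of the ODE. The solution of (5) with $x(0)=\xi\in\mathbb R^m_0$ and zero past has Laplace transform $(1+s)^{-1}(I-BH(s)A)^{-1}\xi$. The restriction of $I-BHA$ to vectors with zero sum has determinant $\chi$, so for some real $\xi$ this transform has a pole at $s_0$. That solution is not $O(e^{\omega t})$. Choose $v$ with $Bv=\xi$.

*Claim.* There is $\eta>0$ with the following property. Suppose $\kappa_N\le\eta$, and two runs have the same initial state and shocks, except that $\zeta'_N-\zeta_N=\theta v$ with $\theta\ne0$. Then they cannot both have $D_n\le\eta$ for all $n\ge N$.

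Suppose instead that there are such pairs with $\eta\to0$. Put $d_n=\pi'_n-\pi_n$ and $\Delta_n=\mathbb E\beta(Q'_n+\zeta_n)-\mathbb E\beta(Q_n+\zeta_n)$. By (2),

$$d_{N+1}=\mu_N\theta(\xi+O(\eta)),\qquad d_{n+1}-d_n=\mu_n(\Delta_n-d_n)\quad(n>N). \tag{7}$$

Since $d_n$ is bounded, some $n^*>N$ maximises $e^{-\omega t_n}|d_n|$. Shift slow time so that $t_{n^*}=0$, and put $K=|d_{n^*}|>0$. Then $|d_n|\le Ke^{\omega t_n}$ for all $n$.

Fix $T\ge1$ and $n>N$, and let $i$ be the first step after $N$ with $t_n-t_i\le T$. We estimate $\Delta_n$ by turning a typical group of the first run into one of the second, in three stages.

First change $\zeta_N$, keeping all opponent distributions fixed. This changes the conditional law of $c_{N+1}$ by at most $C\mu_N|\theta|\le C|d_{N+1}|$ and leaves $Q_{N+1}$ alone. By (3), the mean of $|\beta(Q_n+\zeta_n)-p|$ from any state at step $N+1$ is at most $C(|q_{N+1}|+\eta)$. This stage therefore contributes at most $C\eta|d_{N+1}|\le C\eta Ke^{\omega t_n}$.

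Next replace $\pi_j$ by $\pi'_j$ for $N<j<i$. Do so one block at a time, using blocks of slow length between 1 and 2, the earliest possibly shorter. By Lemma 4(1) and the bound on $d_j$, the total contribution is at most $C(1+T)e^{-\omega T}Ke^{\omega t_n}$.

The group now has the law of the second run at step $i$. Replace the remaining opponent distributions, and apply Lemma 4(2). Altogether,

$$|\Delta_n-B\bar y|\le\{C_T\eta+C(1+T)e^{-\omega T}\}Ke^{\omega t_n}, \tag{8}$$

where $\bar y_b=\sum_{j=i}^{n-1}\mathbb E^\circ[w^b_{jn}](Ad_j)_b$.

By (7) and (8), the linear interpolations of $t_n\mapsto d_n/K$, for $n>N$, are uniformly Lipschitz on bounded intervals. Pass to a subsequence along which $t_{N+1}\to-S\in[-\infty,0]$ and the interpolations converge locally uniformly to a function $X$. Then $|X(0)|=1$ and $|X(t)|\le e^{\omega t}$. Apply Lemma 3 in (8), letting $\eta\to0$ and then $T\to\infty$. This shows that $X$ solves (5) for $t>-S$, with zero past if $S<\infty$.

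If $S<\infty$, then $X(-S)$ is a multiple of $\xi$ by (7). The multiple is nonzero because $X\not\equiv0$, and this contradicts the choice of $\xi$. If $S=\infty$, then $e^{-\omega t}(X,z)$ is bounded on the whole line and solves a linear ODE with no eigenvalue on the imaginary axis. It must vanish, which is again a contradiction. This proves the claim.

Now take $N$ with $\kappa_N\le\eta$ and condition on all shocks except $\zeta_N$. The values of $\zeta_N$ for which $\sup_{n\ge N}D_n\le\eta$ form a Borel set meeting each line parallel to $v$ at most once. This set is Lebesgue null, so it has probability zero by (S). Hence $\limsup D_n\ge\eta$ almost surely, and Lemma 2 gives $\delta$.

Finally, the proof of Lemma 2(1) does not use the equation $p=\beta(Ap)$. So if $\pi_n\to p'$, then $\mathbb E|Q_n-Ap'|\to0$, and (2) forces $p'=\beta(Ap')$. ∎

## 3 Single population games with local observation

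We now apply the criterion. Note that $\chi=\det(I-HAB)$, and that $\chi$ is unchanged when $A$ and $\tau$ are multiplied by the same positive constant. For real $s>0$,

$$\frac{p_b}{s+p_b}\le h_b(s)\le\frac{kp_b}{s+kp_b}. \tag{9}$$

The upper bound follows from $\alpha_b\le kp_b$. The lower bound holds because $(1+s)h_b=1-s(1-p_b)^k/(s+kp_b)$ increases with $k$. Since $\chi(s)\to1$ as $s\to\infty$, Theorem 5 applies whenever $\chi(s)<0$ for some $s>0$.

**Theorem 6** *Let $k\ge1$ and $\tau>0$. Each of the following classes contains a game with a unique Nash distribution in which, under (1) and (S) and from every initial state, $\pi_n$ almost surely does not converge:*

1. *zero-sum games with 58 actions,*
2. *games with two actions and an interior ESS,*
3. *partnership games with $200k+1$ actions,*
4. *supermodular games with two actions.*

**Proof** By rescaling payoffs we may choose the temperature. We take $\tau=1$ except in (2).

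(1) Let $\bar p$ be the distribution on actions $3,\dots,58$ giving $1/2$ to one action and $1/110$ to each of the others. Put $\bar\Pi=\operatorname{diag}(\bar p)$ and $\bar f=\log\bar p-(\bar p\cdot\log\bar p)\mathbf 1$. Since $55>e^4$,

$$\bar f^T\bar\Pi\bar f=(\log55)^2/4>4.$$

Let $u=\bar\Pi(\mathbf 1+\bar f/2)$, extended by zero to actions 1 and 2, so that $\mathbf 1\cdot u=1$. For small $\gamma,\theta>0$ define

$$p=(\theta,\theta,(1-2\theta)\bar p),\qquad f=\log p-(p\cdot\log p)\mathbf 1,$$
$$G=\gamma\{(e_1-u)(e_2-u)^T-(e_2-u)(e_1-u)^T\},$$
$$A=f\mathbf 1^T-\mathbf 1f^T+\Pi^{-1}G\Pi^{-1}.$$

This game is zero-sum. Since $G\mathbf 1=0$ and $p\cdot f=0$, we have $Ap=f$, so $p$ is its unique Nash distribution. Also $\Pi AB=G-pf^T\Pi$. In the right half-plane, $\chi$ therefore has the same zeros as $\det(\Pi H^{-1}+pf^T\Pi-G)$.

As $\theta\to0$, we have $p_b/h_b(s)\to s/k$ and $p_bf_b\to0$ for $b=1,2$. The last matrix converges locally uniformly to

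$$\begin{pmatrix}s/k&-\gamma&\gamma u^T\\ \gamma&s/k&-\gamma u^T\\ -\gamma u&\gamma u&Z(s)\end{pmatrix},\qquad Z(s)=\bar\Pi\bar H(s)^{-1}+\bar p\bar f^T\bar\Pi,$$

where $\bar H$ is formed from $\bar p$ by (6). The matrix $Z$ is analytic near $0$, with $Z(0)^{-1}=(I-\mathbf 1\bar f^T\bar\Pi)\bar\Pi^{-1}$. Thus $\psi(s)=u^TZ(s)^{-1}u$ satisfies

$$\psi(0)=1-\tfrac14\bar f^T\bar\Pi\bar f<0.$$

By taking a Schur complement, the limiting determinant is

$$\det Z(s)\,\{(s/k)^2+2\gamma^2\psi(s)s/k+\gamma^2\}.$$

With $s=k\gamma w$, the second factor vanishes when $w^2+2\gamma\psi(k\gamma w)w+1=0$. The implicit function theorem gives a root $w=\mathrm i-\gamma\psi(0)+O(\gamma^2)$. Fix $\gamma$ so small that its real part is positive. By Hurwitz's theorem, $\chi$ has a zero in the right half-plane for all small $\theta$.

(2) For two actions,

$$\chi=1-\frac{p_1p_2}{\tau}\{h_1(A_{11}-A_{12})-h_2(A_{21}-A_{22})\}. \tag{10}$$

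Put $\theta=1/(12k)$ and take

$$A=\begin{pmatrix}\theta-2&\theta\\-1&0\end{pmatrix}.$$

The advantage of action 1 is $\theta-\pi(1)$. So $(\theta,1-\theta)$ is an interior ESS, and the unique Nash distribution tends to it as $\tau\to0$. For small $\tau$, (9) gives $h_2(1)-2h_1(1)\ge1/3-2kp_1$, which tends to $1/6$. Hence $\chi(1)<0$ for small $\tau$.

(3) Let $M=200k$ and $A_{ab}=u_a+u_b$, where $u_1=\log M$ and $u_a=0$ for the other $M$ actions. The smooth best response is constant, equal to $p=(\frac12,\frac1{2M},\dots,\frac1{2M})$. Since $AB=\mathbf 1u^TB$,

$$\chi=1-\tfrac14(\log M)(h_1-h_2).$$

At $s=1/10$, (9) gives $h_1-h_2\ge5/6-1/41>4/5$. As $\log M>5$, we have $\chi(1/10)<0$.

(4) Put $\theta=1/(12k)$ and $\gamma=\log\{\theta/(1-\theta)\}-\theta$, and take

$$A=\begin{pmatrix}\gamma+1-L&\gamma\\-L&0\end{pmatrix}.$$

The advantage of action 1 is $\gamma+\pi(1)$, so the game is supermodular. The smooth best response has slope at most $1/4$, and its unique fixed point has $p_1=\theta$. By (9) and (10), $\chi(1)\le1-\theta(1-\theta)L/4$, which is negative for large $L$. ∎

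These games depend on $k$. For negative semidefinite games this is unavoidable, and once payoffs are normalised we can find the order of the group size needed for local convergence.

**Theorem 7** *Assume (1), and consider negative semidefinite games with $m$ actions and payoffs in $[-1,1]$. Let $p$ denote the Nash distribution.*

1. *If $m\ge3$ and $\tau\le1/(20\log m)$, there is such a game in which, under (S) and from every initial state, $\pi_n$ almost surely does not converge whenever*
$$k\le\frac{m-2}{6300\,\tau^2}.$$
2. *If $k\ge m/\tau^2$, then for every such game there is $\eta>0$ such that $\pi_n\to p$ whenever $D_i+\kappa_i\le\eta$ for some $i$.*
3. *For every such game and every $\tau$ there is $k_0$ such that, if $k\ge k_0$, then $\pi_n\to p$ from every initial state.*

*Parts (2) and (3) hold for every sequence of shocks with $|\zeta_n|\le\varepsilon_n$, including zero shocks.*

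**Proof** (1) Let $\theta=100\tau^2$, which is at most $1/3$. Put $p_1=p_2=(1-\theta)/2$ and $p_b=\theta/(m-2)$ for $b\ge3$. With $d=e_1-e_2$ and $r=e_3+\dots+e_m$, define

$$A=\tfrac14\{dr^T-(r+\mathbf 1)d^T\}-\{\tfrac14\theta d+\tau\log(p_1/p_3)\,r\}\mathbf 1^T.$$

Then $x^TAx=0$ on $\mathbb R^m_0$. Also $Ap=-\tau\log(p_1/p_3)\,r$, so $p$ is the Nash distribution. The payoffs lie in $[-1,1]$, because

$$0\le\tau\log(p_1/p_3)\le\tau\log m+2\tau\log(1/\tau)<\tfrac12.$$

We have $d^TBd=(1-\theta)/\tau$, $r^TBr=\theta(1-\theta)/\tau$ and $d^TBr=0$. Moreover $Hd=h_1d$ and $H(r+\mathbf 1)=h_1\mathbf 1+(2h_3-h_1)r$. The determinant reduces to one of order two, giving

$$\chi=1-\frac{\theta(1-\theta)^2}{16\tau^2}\,h_1(h_1-2h_3).$$

Since $p_1\ge1/3$ and $kp_3\le1/63$, (9) gives $h_1\ge3/4$ and $h_3\le1/8$ at $s=1/9$. Hence $\chi(1/9)\le1-100/96<0$, and Theorem 5 applies.

(2) On $\mathbb R^m_0$ use the inner product $\langle x,x'\rangle=x^T\Pi^{-1}x'$, with norm $\|\cdot\|$. Then

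$$\langle x,BAx\rangle=\frac{x^TAx}{\tau}\le0,\qquad \|By\|^2\le\frac1{\tau^2}\sum_bp_by_b^2,\qquad |Ax|\le\|x\|. \tag{11}$$

With $g_n=\mathbb Eq_n-Ax_n$, equation (2) becomes

$$x_{n+1}=x_n+\mu_n\{BAx_n-x_n+Bg_n+O(\mathbb E|q_n|^2+\varepsilon_n)\}.$$

Suppose that at step $n$, for small $\ell$ and $\gamma$,

$$\|x_n\|\le\ell,\qquad \mathbb E(|q_n|-\ell)^+\le\gamma,\qquad V_n\le C\ell+\gamma,$$

and that $\mu_n$, $\varepsilon_n$ and the expectations in Lemma 2(2) are at most $\gamma$. Splitting according to whether $b$ is present gives

$$|g_n(b)|\le2\ell(1-p_b)^k+C(\ell^2+\gamma).$$

Now $\sum_bp_b(1-p_b)^{2k}\le m/(2ek)\le\tau^2/(2e)$, and $\sqrt{2/e}<0.86$. So (11) yields

$$\|x_{n+1}\|\le(1-\mu_n)\|x_n\|+\mu_n\{0.86\,\ell+C(\ell^2+\gamma)\}. \tag{12}$$

Fix a small $\ell_0$ with $C\ell_0\le0.04$. For small $\eta$ we show by induction that $\|x_n\|\le\ell_0$ for all $n\ge i$. While $t_n-t_i<\sqrt{\kappa_i}$, we have $\|x_{n+1}\|\le C\sqrt\eta$. Afterwards, (3) and Lemma 2 supply the hypotheses of (12) with $\ell=\ell_0$ and $\gamma=C\sqrt\eta$, which completes the induction.

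Let $\ell^*=\limsup\|x_n\|\le\ell_0$. By Lemma 2, the hypotheses of (12) eventually hold for any $\ell$ slightly above $\ell^*$ and any small $\gamma>0$. Therefore $\ell^*\le0.9\,\ell^*$, and $\ell^*=0$.

(3) Under the smooth best response dynamics, $p$ is globally asymptotically stable, and by (11) it is linearly stable. So for some $T$ the time-$T$ map at least halves the distance to $p$ throughout the simplex. Put $\ell=\limsup|x_n|$. Comparing (2) with this flow by Gronwall's inequality gives

$$\ell\le\tfrac12\ell+C_1\limsup|\mathbb E\beta(Q_n+\zeta_n)-\beta(A\pi_n)|.$$

By Lemma 2(1) and (2), the last term is at most $C_2\ell\max_b\limsup\mathbb P(b\notin c_n)$. Neither $C_1$ nor $C_2$ depends on $k$.

All choice probabilities exceed some $\beta_0>0$ independent of $k$. Generate choices from independent uniform variables, so that $b$ is chosen whenever the variable is below $\beta_0$. Considering each member's last revision shows that $\limsup\mathbb P(b\notin c_n)\le(1-\beta_0)^k$. Thus $\ell=0$ once $C_2(1-\beta_0)^k<1/2$. ∎

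## 4 A worked example

When $k=1$, individuals see only their own rewards, and $h_b(s)=p_b/(s+p_b)$. The zeros of $\chi$ in the right half-plane are then the unstable eigenvalues of $\Pi(AB-I)$. This is the Jacobian at $Q=Ap$ of

$$\dot Q=\operatorname{diag}(\beta(Q))\{A\beta(Q)-Q\},$$

the single population form of the dynamics of Cominetti et al. (2010). In those dynamics behaviour adjusts instantly and values adjust slowly. To first order, therefore, private observation reverses the two timescales.

Consider the game of Chicken in the version of Aumann (1974),

$$A=\begin{pmatrix}0&7\\2&6\end{pmatrix},$$

which has the interior ESS $(1/3,2/3)$. Its Nash distribution satisfies $\tau\log(p_2/p_1)=3p_1-1$. The matrix $\Pi(AB-I)$ has

$$\text{trace}=\frac{p_1p_2(4-11p_1)}{\tau}-1,\qquad \text{determinant}=p_1p_2\Big(1+\frac{3p_1p_2}{\tau}\Big).$$

The trace is positive for all small $\tau$. For instance, $p_1=0.34$ corresponds to $\tau\approx0.030$, and the eigenvalues are approximately $0.47\pm2.24\,\mathrm i$.

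At this temperature the smooth best response dynamics have eigenvalue about $-23$, and the public model converges almost surely. With the same learning rates, private rewards and any shocks satisfying (S), the population almost surely does not converge.

## 5 Conclusion

Separating the timescales makes values accurate only for the actions that a learner can observe. For a fixed negative semidefinite game, sufficiently large finite groups can replace public observation. No single group size does so for all the games in any of the four classes of Theorem 1. For normalised negative semidefinite games with at least three actions and low temperature, the size needed for local convergence has order $m/\tau^2$.

Our almost sure statements use the common shocks. Without them, the claim in the proof of Theorem 5 shows that a convergent run is driven a fixed distance from the stationary state by one arbitrarily small late shock. We have not described the motion that replaces convergence. It also remains open whether groups of size polynomial in $m/\tau$ give convergence from every initial state in negative semidefinite games.

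## References

Aumann, R. J. (1974). "Subjectivity and correlation in randomized strategies," *J. Math. Econom.* **1**, 67–96.

Banchio, M. and Mantegazza, G. (2022). "Artificial intelligence and spontaneous collusion," arXiv:2202.05946.

Benaïm, M. and Hirsch, M. W. (1999). "Mixed equilibria and dynamical systems arising from fictitious play in perturbed games," *Games Econom. Behav.* **29**, 36–72.

Chen, Z., Zhang, K., Mazumdar, E., Ozdaglar, A. and Wierman, A. (2024). "Decentralized best-response-based learning in two-player zero-sum stochastic games: a finite-sample analysis," arXiv:2409.01447.

Cominetti, R., Melo, E. and Sorin, S. (2010). "A payoff-based learning procedure and its application to traffic games," *Games Econom. Behav.* **70**, 71–83.

Denrell, J. and March, J. G. (2001). "Adaptation as information restriction: the hot stove effect," *Organization Science* **12**, 523–538.

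Fudenberg, D. and Takahashi, S. (2011). "Heterogeneous beliefs and local information in stochastic fictitious play," *Games Econom. Behav.* **71**, 100–120.

Hofbauer, J. (2000). "From Nash and Brown to Maynard Smith: equilibria, dynamics, and ESS," *Selection* **1**, 81–88.

Hofbauer, J. and Sandholm, W. H. (2002). "On the global convergence of stochastic fictitious play," *Econometrica* **70**, 2265–2294.

Leslie, D. S. and Collins, E. J. (2002). "Population-level reinforcement learning resulting in smooth best response dynamics," manuscript, University of Bristol.

Leslie, D. S. and Collins, E. J. (2003). "Convergent multiple-timescales reinforcement learning algorithms in normal form games," *Ann. Appl. Probab.* **13**, 1231–1251.

Leslie, D. S. and Collins, E. J. (2005). "Individual Q-learning in normal form games," *SIAM J. Control Optim.* **44**, 495–514.

Park, S. and Leonard, N. E. (2023). "Learning with delayed payoffs in population games using Kullback–Leibler divergence regularization," arXiv:2306.07535.

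Pemantle, R. (1990). "Nonconvergence to unstable points in urn models and stochastic approximations," *Ann. Probab.* **18**, 698–712.

Wunder, M., Littman, M. and Babes, M. (2010). "Classes of multiagent Q-learning dynamics with ε-greedy exploration," *Proceedings of the 27th International Conference on Machine Learning*.
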